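\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\bbC{\mathbb{C}}
\def\bbE{\mathbb{E}}
\def\calX{\mathcal{X}}
\def\calS{\mathcal{S}}
\def\calU{\mathcal{U}}
\def\calI{\mathcal{I}}
\def\calG{\mathcal{G}}
\def\calM{\mathcal{M}}
\def\calN{\mathcal{N}}
\def\rcut{r_{\rm cut}}
\def\eps{\varepsilon}
\def\Re{\operatorname{Re}}

\title[Sparse Atomic Cluster Expansions]{Sparse Atomic Cluster Expansions:
Optimal Cost for Tight-Binding Observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

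\begin{document}

\begin{abstract}
The cost of evaluating a linear atomic cluster expansion is governed by the
number of products of density projections that it contains. We determine how
small this number can be made, over all radial functions, cutoffs, interaction
orders and sparsity patterns, when the site energy or site charge of a
one-orbital tight-binding model at positive temperature is approximated to
accuracy $\eps$ on all environments with a given minimal separation. The answer
is $\eps^{-\Theta(\log\log(1/\eps))}$ for hopping $h_0e^{-\gamma r}$, and
$\eps^{-\Theta(\log(1/\eps))}$ for hopping $h_0r^{-p}$ with $p>3$. Hence no
optimisation of the basis gives an algebraic rate for these targets. The second
estimate also holds for total energies, among uniformly bounded site potentials
of order $O(\log(1/\eps))$. The main tool is a family of environments on which
every product of density projections, of any order and degree, is a matrix of
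rank at most one.
\end{abstract}

\maketitle

\section{Introduction}
A surrogate for an electronic structure model is judged by the work it needs to
reach a given accuracy. Among the most successful surrogates is the atomic
cluster expansion (ACE) of Drautz~\cite{Drautz}. It projects the neighbours of
an atom onto radial functions times spherical harmonics, and expresses a
property of the atom as a linear combination of products of these projections.
Dusson, Bachmayr, Cs\'anyi, Drautz, Etter, van der Oord and Ortner~\cite{ACE}
established completeness of this construction and proposed a recursive
evaluation scheme. Kaliuzhnyi and Ortner~\cite{KO} showed that, at fixed order
and high degree, the scheme spends asymptotically one multiplication on each
product. What remains is to understand how many products are needed.

Upper bounds are available for the separate approximation steps. For tight
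binding with exponentially decaying hopping at positive temperature, the error
decays exponentially in the cutoff radius~\cite{CO} and in the interaction
order~\cite{TCO}. Shapeev~\cite{Shapeev} proved a convergence rate in the
polynomial degree. On a fixed three-dimensional domain, and assuming exponential
convergence in the total degree, Bachmayr, Dusson, Ortner and
Thomas~\cite{BDOT} obtained the super-algebraic rate $\exp(-c(\log K)^{4/3})$ in
the number $K$ of products.

Practical models use much more freedom than these estimates exploit. The radial
functions are fitted or compressed~\cite{Drautz,Gos,Darby}, and only selected
products are retained. In~\cite[\S\S~5.2, 7.6]{ACE} it is left open how much is
gained by optimised or multi-scale radial bases, and how cutoff, order and basis
size should be balanced. A lower bound for a prescribed truncation cannot settle
this. The admissible products form a continuum and are far from orthogonal, and
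through their self-interactions a few high-order products with large
coefficients might imitate a great many others. We know of no published lower
bound for a fixed electronic structure model that allows this freedom.

Our purpose is to determine the best cost that all these optimisations together
can achieve. The target is the site energy or site charge of a one-orbital
tight-binding model, at any positive temperature and any chemical potential. Let
$K(\eps)$ be the least number of products that approximates it to within $\eps$
on all environments with a given minimal separation, and let
$\Lambda=\log(1/\eps)$. Theorems~\ref{th:lower} and~\ref{th:upper} show that, as
$\eps\to0$,
\begin{equation}\label{eq:main}
  \log K(\eps)\asymp
  \begin{cases}
    \Lambda\log\Lambda & \text{for hopping } h_0e^{-\gamma r},\\
    \Lambda^2 & \text{for hopping } h_0r^{-p},\ p>3.
  \end{cases}
\end{equation}
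In the lower bounds every factor of every product may have its own radial
function, and nothing is assumed about cutoff, order, degree or coefficients.
The upper bounds use a polynomial radial basis from~\cite{ACE}. Optimising the
basis can therefore improve $\log K$ by at most a constant factor, and the error
is never $O(K^{-\alpha})$ with $\alpha>0$.

The construction behind the lower bounds is given in \S~\ref{sec:twist}. We
place the same angular pattern on many concentric shells, and twist each shell
about the polar axis by its own angle. Every density projection then factors
into a function of the twists and a function of the pattern, and so does every
product. In \S~\ref{sec:lower} we show that the tight-binding observable is far
from any short sum of such terms, because it detects chains of atoms that cross
the shells. Bounding the size of a representation by a matrix rank is a familiar
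strategy in algebraic complexity~\cite{Nisan} and learning theory~\cite{CSS},
and twisted rings of atoms were used for a different purpose in~\cite{Poz}. The
matching upper bounds follow in \S~\ref{sec:upper}.

Two extensions need additional hypotheses. In \S~\ref{sec:total} we prove the
second lower bound in~\eqref{eq:main} for total energies, provided that the site
potential is uniformly bounded and its order is $o(\Lambda^2/\log\Lambda)$. In
\S~\ref{sec:finite} we prove the first lower bound for site energies with
finite-range hopping, provided that the order is $o(\Lambda\log\Lambda)$. All of
our results are asymptotic worst-case statements about linear models. They do
not predict the performance on a particular training set.

\subsection{Notation}
The following conventions are used throughout:
\begin{itemize}
  \item $c,C$ : positive constants that depend only on the reference model and
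    the minimal separation, and may change from line to line
  \item $\Lambda=\log(1/\eps)$, where $\eps$ is always sufficiently small in
    terms of the same data
  \item $\omega(\lambda,\varphi)=(\cos\lambda\cos\varphi,\cos\lambda\sin\varphi,
    \sin\lambda)$ : unit vector with latitude $\lambda$ and azimuth $\varphi$
  \item $\Z_J$ : integers modulo $J$
  \item $\#A$ : number of elements of $A$; \ $x_+=\max(x,0)$
  \item $\bbE$ : average with respect to the uniform measure on a finite set
\end{itemize}

\section{Reference Model and Approximation Class}

\subsection{Tight-binding observables}
Fix $r_0>0$. A finite set $Z\subset\R^3$ is {\em separated} if its points have
mutual distances at least $r_0$; this is condition (R.1) of~\cite{ACE}. An {\em
environment} is a finite set $X\subset\R^3\setminus\{0\}$ for which $X\cup\{0\}$
is separated, and $\calX$ denotes the set of environments. The Hamiltonian
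$H(Z)$ is the matrix indexed by $Z$ with zero diagonal and off-diagonal entries
$h(|x-y|)$. We consider the atomic property $O$ and its total $E$,
\[
  O(X):=\big[f(H(X\cup\{0\}))\big]_{00},\qquad
  E(Z):=\operatorname{tr}f(H(Z))=\sum_{z\in Z}O(X_z),
\]
where $X_z:=\{y-z\,|\,y\in Z,\ y\ne z\}$.

\begin{assumption}\label{as:model}
Let $0<\beta<\infty$, $\mu\in\R$ and $F(z)=(1+e^{\beta(z-\mu)})^{-1}$. The
function $f$ is one of
\[
  F(z),\qquad zF(z),\qquad -\beta^{-1}\log\big(1+e^{-\beta(z-\mu)}\big),
\]
which give the charge, the band energy and the grand potential. Except in
\S~\ref{sec:finite}, the hopping function is, with $h_0\in\R\setminus\{0\}$, one
of
\[
  {\rm (E)}\quad h(r)=h_0e^{-\gamma r},\ \gamma>0;
  \qquad\qquad
  {\rm (P)}\quad h(r)=h_0r^{-p},\ p>3.
\]
\end{assumption}

By a packing argument, the absolute row sums of $H(Z)$ are bounded by a constant
$\sigma\ge1$ for all separated $Z$. In particular $\sup_\calX|O|\le C$.

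Write $f(h_0z)=\sum_kf_kz^k$ near $z=0$. The lower bounds rely on the fact that
these coefficients decay at most geometrically.

\begin{lemma}\label{lem:taylor}
There is $\kappa\ge2$ such that $|f_k|\le\kappa^k$ for $k\ge1$, and such that
among any two consecutive sufficiently large integers there is one, $\nu$, with
\begin{equation}\label{eq:regular}
  |f_\nu|\ge\kappa^{-\nu}\qquad\text{and}\qquad
  |f_{\nu+j}|\le\kappa^j|f_\nu|\quad\text{for all }j\ge0.
\end{equation}
We call an index satisfying~\eqref{eq:regular} {\em regular}.
\end{lemma}

\begin{proof}
The poles of $F$ closest to the origin are $\mu\pm i\pi/\beta=\varrho e^{\pm
i\vartheta}$, where $0<\vartheta<\pi$. They are simple, with residue $-1/\beta$.
Subtracting the two principal parts shows that the Taylor coefficients of $F$
are
\begin{equation}\label{eq:fermi}
  F_k=\tfrac2\beta\varrho^{-k-1}\big(\cos((k+1)\vartheta)+o(1)\big).
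\end{equation}
For the three choices of $f$ and $k\ge1$, the number $h_0^{-k}f_k$ equals $F_k$,
$F_{k-1}$ and $F_{k-1}/k$, respectively. The claim follows from
$|\cos k\vartheta|+|\cos((k+1)\vartheta)|\ge\sin\vartheta>0$.
\end{proof}

\subsection{Sparse expansions}
The following class contains every linear ACE.

\begin{definition}\label{def:sep}
A function $\phi:\R^3\setminus\{0\}\to\bbC$ is {\em separable} if
\[
  \phi(r\omega(\lambda,\varphi))=P(r)\,Y(\lambda,\varphi),\qquad
  Y(\lambda,\varphi)=\Theta_+(\lambda)e^{im\varphi}
                    +\Theta_-(\lambda)e^{-im\varphi},
\]
for some $m\in\Z$ and arbitrary functions $P,\Theta_\pm$. Its density projection
is $A_\phi(X):=\sum_{x\in X}\phi(x)$. A {\em separable expansion} of {\em size}
$K$ and {\em order} $\calN=\max_kN_k$ is a function
\begin{equation}\label{eq:V}
  V(X)=\sum_{k=1}^Kc_k\prod_{\alpha=1}^{N_k}A_{\phi_{k\alpha}}(X)
\end{equation}
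with $c_k\in\bbC$ and all $\phi_{k\alpha}$ separable.
\end{definition}

The functions $\phi_{nlm}=P_{nl}Y_l^m$ are separable, for real as well as
complex spherical harmonics. Thus~\eqref{eq:V} includes the form in which a
fitted potential is stored and evaluated in~\cite[\S~7.3]{ACE}. Both evaluation
algorithms given there perform at least one operation per product. Note that $K$
counts products, not their rotation-invariant combinations $B_{\mathbf{nl}i}$.

\section{Twisted Environments}\label{sec:twist}
In this section we fix integers $\nu\ge5$ and $J\ge5\nu$, and set
\[
  L:=\lfloor(\nu-1)/2\rfloor,\qquad R:=2J.
\]
We first specify a set of sites, and then the environments that occupy them.

\subsection{The sites}
Define $\eta\in(0,\pi)$ by $2R\sin(\eta/2)=1/\sqrt2$, and radii
$R=\rho_0<\dots<\rho_L$ by
\begin{equation}\label{eq:radii}
  (\rho_{a+1}-\rho_a)^2+\frac{\rho_a\rho_{a+1}}{2R^2}=1.
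\end{equation}
Since $L\le R/10$, induction shows that the radii are well defined and that
$\rho_a\le R+a\le1.1R$. It follows that
\begin{equation}\label{eq:steps}
  \tfrac35\le\rho_{a+1}-\rho_a\le\tfrac34,\qquad
  L\eta\le0.12,\qquad\cos(L\eta)\ge0.99.
\end{equation}
Let $\calS$ consist of the points
\[
  \rho_a\,\omega\Big(b\eta,\tfrac{2\pi}{3J}\big(k+\tfrac\varsigma4\big)\Big),
  \qquad 0\le a\le L,\quad|b|\le L,\quad\varsigma=\pm1,\quad k\in\Z_{3J},
\]
whose integer indices satisfy
\begin{equation}\label{eq:cong}
  k\equiv|b|-L+\varsigma a\pmod3.
\end{equation}
Then $\#\calS\le2J\nu^2$. We write $\calS_0:=\calS\cup\{0\}$.

\begin{lemma}\label{lem:geometry}
The distance between two distinct points of $\calS_0$ is either $1$ or at least
$6/5$. A site of latitude $b\eta$ has distance $1$ from at most one site on each
of the latitudes $(b\pm1)\eta$, and from no other point of $\calS_0$.
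\end{lemma}

\begin{proof}
The origin has distance at least $R$ from $\calS$. Different azimuths differ by
at least $\pi/(3J)$, so the corresponding sites have distance at least
$1.98R\sin(\pi/(6J))\ge1.32$.

Two sites with the same azimuth share $k$ and $\varsigma$. Their squared
distance is
\[
  (\rho_a-\rho_{a'})^2+4\rho_a\rho_{a'}\sin^2\big((b-b')\eta/2\big).
\]
If $|a-a'|\ge2$, the distance is at least $6/5$ by~\eqref{eq:steps}. If
$|b-b'|\ge2$, it is at least $2R\sin\eta=\sqrt2\cos(\eta/2)>6/5$. In the
remaining case, \eqref{eq:cong} forces $|a-a'|=|b-b'|=1$, and the distance is
$1$ by~\eqref{eq:radii}. Finally, given $b'$, at most one of $a'=a\pm1$
satisfies~\eqref{eq:cong}.
\end{proof}

\subsection{Factorisation of the density projections}
A {\em twist} is an element $u\in\calU$, and a {\em pattern} is an element
$s\in\{0,1\}^\calI$, where
\begin{align*}
  \calU&:=\big\{(u_0,\dots,u_L)\in\Z_{3J}^{L+1}\,\big|\,
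          u_a\equiv a\ ({\rm mod}\ 3)\big\},\\
  \calI&:=\big\{(b,v)\in\Z\times\Z_{3J}\,\big|\,|b|\le L,\
          v\equiv|b|-L\ ({\rm mod}\ 3)\big\}.
\end{align*}
There are $J^{L+1}$ twists. For each of them, the sets
\[
  \calG_u(b,v):=\Big\{\rho_a\,\omega\big(b\eta,\tfrac{2\pi v}{3J}\pm\psi_a\big)
    \,\Big|\,0\le a\le L\Big\},\qquad
  \psi_a:=\tfrac{2\pi}{3J}\big(u_a+\tfrac14\big),
\]
with $(b,v)\in\calI$ and both signs included, partition $\calS$. Indeed, the
site with indices $(a,b,k,\varsigma)$ lies in $\calG_u(b,k-\varsigma u_a)$ and
in no other of these sets. Define
\[
  X(u,s):=\bigcup_{i\in\calI:\ s_i=1}\calG_u(i).
\]
By Lemma~\ref{lem:geometry}, the dilated set $dX(u,s)$ is an environment
whenever $d\ge r_0$. We regard a function of $(u,s)$ as a matrix with rows
indexed by twists and columns indexed by patterns.

\begin{proposition}\label{prop:rank}
For each fixed $d\ge r_0$ and each separable expansion $V$ of size $K$, the
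matrix $V(dX(u,s))$ has rank at most $K$.
\end{proposition}

\begin{proof}
In the notation of Definition~\ref{def:sep},
$Y(\lambda,\varphi+\psi)+Y(\lambda,\varphi-\psi)=2\cos(m\psi)Y(\lambda,\varphi)$.
Therefore
\begin{equation}\label{eq:factor}
  A_\phi(dX(u,s))=
  \Big(\sum_{a=0}^L2P(d\rho_a)\cos(m\psi_a)\Big)
  \Big(\sum_{(b,v)\in\calI}s_{b,v}\,Y\big(b\eta,\tfrac{2\pi v}{3J}\big)\Big).
\end{equation}
The first factor depends only on $u$, and the second only on $s$. A product of
any number of such expressions has the same structure.
\end{proof}

\subsection{A test for low rank}
Consider the {\em arch} formed by the $\nu-1$ sites
\[
  x_b:=\rho_{L-|b|}\,\omega\big(b\eta,\tfrac\pi{6J}\big),
  \qquad -L\le b\le\nu-2-L.
\]
Consecutive points have distance $1$. The last index is $L-1$ or $L$, so the
arch starts at radius $R$ and ends at a radius of at most $R+3/4$. The arch does
not depend on the twist, but the entries of the pattern that control its sites
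do. They form the set
\[
  \calM_u:=\big\{(b,-u_{L-|b|})\,\big|\,-L\le b\le\nu-2-L\big\}\subset\calI.
\]
The elements with $b\le0$ determine $u$. Hence the functions
\[
  \chi_u(s):=\prod_{i\in\calM_u}(2s_i-1),\qquad u\in\calU,
\]
are distinct Walsh functions, and are orthonormal with respect to $\bbE_s$. The
next lemma is the classical use of Bessel's inequality in the theory of
widths~\cite{Pinkus}. We write $\|T\|^2:=\bbE_{u,s}|T(u,s)|^2$.

\begin{lemma}\label{lem:bessel}
If $T,\tilde T$ are matrices indexed by $(u,s)$ and $\tilde T$ has rank at most
$K$, then
\[
  \big|\bbE_{u,s}[T(u,s)\chi_u(s)]\big|
  \le\|T-\tilde T\|+\big(KJ^{-\nu/2}\big)^{1/2}\|\tilde T\|.
\]
\end{lemma}

\begin{proof}
Replacing $T$ by $\tilde T$ changes the left-hand side by at most $\|T-\tilde
T\|$. Let $\Pi$ be the orthogonal projector onto the span of the rows of $\tilde
T$. In the inner product with a row of $\tilde T$ we may replace $\chi_u$ by
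$\Pi\chi_u$. Orthonormality gives
$\sum_u\bbE_s|\Pi\chi_u|^2\le\operatorname{tr}\Pi\le K$. Now apply the
Cauchy--Schwarz inequality and $\#\calU=J^{L+1}\ge J^{\nu/2}$.
\end{proof}

\section{Lower Bounds for Atomic Properties}\label{sec:lower}
To apply Lemma~\ref{lem:bessel} we need a dilation $d\ge r_0$ for which
\[
  \delta(d):=\bbE_{u,s}\big[O(dX(u,s))\,\chi_u(s)\big]
\]
has modulus at least $e^{-C\nu}$. The arch contributes a term of this size, but
the coefficients $f_k$ change sign, so cancellation has to be excluded.

\subsection{Closed walks}
We use the classical expansion of the moments of $H$ in closed walks~\cite{CL}.
A {\em closed walk with $k$ steps} is a sequence $w=(y_0,\dots,y_k)$ in
$\calS_0$ with $y_0=y_k=0$ and $y_i\ne y_{i-1}$. Let $I_u(w)\subset\calI$ index
the sets $\calG_u(i)$ that $w$ visits. The walk lies in $X(u,s)\cup\{0\}$
exactly when $\prod_{i\in I_u(w)}s_i=1$. Moreover, for $I\subset\calI$,
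\begin{equation}\label{eq:walsh}
  \bbE_s\Big[\chi_u\prod_{i\in I}s_i\Big]=
  \begin{cases}2^{-\#I},&\calM_u\subset I,\\0,&\text{otherwise.}\end{cases}
\end{equation}
Put $g:=h/h_0$, which is positive and decreasing. If the matrix
$(g(d|x-y|))_{x\ne y\in\calS_0}$ has row sums less than $1/\kappa$, the Taylor
series of $f$ gives
\begin{equation}\label{eq:series}
  \delta(d)=\sum_{k\ge\nu}f_kW_k(d),\qquad
  W_k(d):=\bbE_u\sum_{w:\ \calM_u\subset I_u(w)}2^{-\#I_u(w)}
          \prod_{i=1}^kg(d|y_i-y_{i-1}|),
\end{equation}
where $w$ runs over closed walks with $k$ steps. The series starts at $k=\nu$
because $\#\calM_u=\nu-1$. All terms of $W_k$ are positive, and the walk along
the arch is admissible for every $u$. Thus
\begin{equation}\label{eq:arch}
  W_\nu(d)\ge2^{1-\nu}\,g(dR)\,g(d)^{\nu-2}\,g\big(d(R+\tfrac34)\big).
\end{equation}

\subsection{Power-law hopping}
In case (P) a dilation merely rescales the Hamiltonian, and cancellation is
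excluded by a standard estimate for analytic functions.

\begin{proposition}\label{prop:power}
Assume {\rm (P)}, let $\nu\ge5$ be regular and let $J=2^\nu$. Then
$|\delta(d)|\ge e^{-C\nu}$ for some $d\ge r_0$.
\end{proposition}

\begin{proof}
Let $C_1$ bound $\sum_{y\ne x}|x-y|^{-p}$ over all sets with mutual distances at
least $1$, and set $t_0:=\min\{r_0^{-p},(2\kappa C_1)^{-1}\}$. With $t=d^{-p}$
we have $W_k(d)=t^kW_k(1)$ and $W_k(1)\le C_1^k$. So~\eqref{eq:series} holds for
$0<t<t_0$, and its right-hand side is a power series in $t$ that is bounded by
$1$ in the disc $|t|<t_0$. By~\eqref{eq:regular} and~\eqref{eq:arch}, the
coefficient of $t^\nu$ has modulus at least
$\kappa^{-\nu}2^{1-\nu}(R+1)^{-2p}\ge e^{-C\nu}$. The claim follows from
Lemma~\ref{lem:two}(ii).
\end{proof}

\subsection{Exponential hopping}
In case (E) we choose the unit of length so that $\gamma=1$, and take $J=5\nu$.
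Then $R=10\nu$ and $\#\calS\le10\nu^3$. We will see that the first term
of~\eqref{eq:series} dominates when $d$ is a large multiple of $\log\nu$. At
that dilation the term is too small to be useful, so we transfer the information
to bounded $d$ by analytic continuation. This requires a precise count of walks.
Set
\[
  \overline W(d):=2^{1-\nu}e^{-d(2R+\nu-2)}.
\]

\begin{lemma}\label{lem:walks}
There are absolute constants $d_0,C_0\ge1$ such that, for $d\ge d_0$,
\[
  \sum_{j\ge0}e^{4jd/5}\,W_{\nu+j}(d)
  \le40\nu^3\,\overline W(d)\exp\big(C_0\nu e^{-d/5}\big).
\]
Moreover, the matrix $\Gamma:=(e^{-d|x-y|})_{x\ne y\in\calS_0}$, with zero
diagonal, has row sums at most $\frac12e^{-4d/5}$.
\end{lemma}

\begin{proof}
Let $\|\cdot\|_\infty$ be the maximal row sum, and let $\mathsf A$ be the
adjacency matrix of the pairs at distance $1$. By Lemma~\ref{lem:geometry}, this
graph has degree at most two, and $\sum_ye^{-|x-y|}$ is bounded by an absolute
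constant. For $d\ge1$ it follows that $\|\Gamma-e^{-d}\mathsf A\|_\infty\le
Ce^{-6d/5}$ and $\|\Gamma\|_\infty\le Ce^{-d}$. Put $t:=e^{4d/5}$, and choose
$d_0$ so that $t\|\Gamma\|_\infty\le1/2$ for $d\ge d_0$. Then
\[
  \Gamma^*:=\sum_{q\ge1}t^{q-1}\Gamma^q=e^{-d}\mathsf A+\mathsf D,
  \qquad\|\mathsf D\|_\infty\le Ce^{-6d/5},
\]
where $\mathsf D$ has non-negative entries.

Consider a walk that contributes to $W_{\nu+j}$. Its first and last steps each
have weight at most $e^{-dR}$, and $2^{-\#I_u(w)}\le2^{1-\nu}$. The sequence
$y_1,\dots,y_{\nu+j-1}$ takes at least $\nu-1$ distinct values. Let
$z_1=y_1,z_2,\dots,z_{\nu-1}$ be the first $\nu-1$ of them, and cut the sequence
at their first occurrences. This gives $\nu-2$ pieces with $q_i\ge1$ steps and a
final piece with $q\ge0$ steps, where $j=q+\sum_i(q_i-1)$. Summing over the
final piece, with weight $t^q$, gives a factor of at most
$\sum_{q\ge0}(t\|\Gamma\|_\infty)^q\le2$. Hence
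\begin{equation}\label{eq:cut}
  \sum_{j\ge0}t^jW_{\nu+j}(d)\le2\cdot2^{1-\nu}e^{-2dR}
  \sum_{\substack{z_1,\dots,z_{\nu-1}\text{ distinct}\\z_1\in\calS}}\
  \prod_{i=1}^{\nu-2}\Gamma^*_{z_iz_{i+1}}.
\end{equation}
Expand each factor as $e^{-d}\mathsf A+\mathsf D$. If $\mathsf D$ is chosen in
$k$ given positions, the other factors form at most $k+1$ runs. Each run is a
self-avoiding path of given length in a graph of degree at most two, so its
starting point leaves at most two choices for it. The last sum in~\eqref{eq:cut}
is therefore at most
\[
  \#\calS\sum_{k=0}^{\nu-2}\binom{\nu-2}k2^{k+1}\|\mathsf D\|_\infty^k
    e^{-d(\nu-2-k)}
  =2\,\#\calS\,\big(e^{-d}+2\|\mathsf D\|_\infty\big)^{\nu-2}.
\]
This is at most $20\nu^3e^{-d(\nu-2)}\exp(C_0\nu e^{-d/5})$, as required.
\end{proof}

\begin{proposition}\label{prop:exp}
Assume {\rm (E)}, let $\nu$ be regular and sufficiently large, and let $J=5\nu$.
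Then $|\delta(d)|\ge e^{-C\nu}$ for some $d\ge r_0$.
\end{proposition}

\begin{proof}
Fix $d_1\ge\max\{d_0,r_0\}$ with $e^{4d_1/5}\ge\kappa$. By
Lemma~\ref{lem:walks}, the expansion~\eqref{eq:series} is valid for $d\ge d_1$.
The functions $W_k$ and $\overline W$ are entire, with $|W_k(z)|\le W_k(\Re z)$
and $|\overline W(z)|=\overline W(\Re z)$. By~\eqref{eq:regular} and
Lemma~\ref{lem:walks}, the function
\[
  G(z):=\frac1{40\nu^3f_\nu\overline W(z)}\sum_{k\ge\nu}f_kW_k(z)
\]
is analytic for $\Re z>d_1$, where it satisfies
\begin{equation}\label{eq:Gupper}
  \log|G(z)|\le C_0\nu e^{-\Re z/5}.
\end{equation}
For real $d>d_1$ we separate the term $k=\nu$, which is bounded below
by~\eqref{eq:arch}. Since $\kappa^j\le\kappa e^{-4d/5}e^{4jd/5}$ for $j\ge1$, we
obtain
\[
  |G(d)|\ge\frac{e^{-3d/4}}{40\nu^3}
    -\kappa e^{-4d/5}\exp\big(C_0\nu e^{-d/5}\big).
\]
At $d_*:=80\log\nu$ the two terms are $\nu^{-63}/40$ and $O(\nu^{-64})$. Thus
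$|G(d_*)|\ge\nu^{-64}$ for large $\nu$.

For $i\ge0$ let $I_i:=[2^{i+1}d_1,2^{i+2}d_1]$ and $\ell_i:=\log\max_{I_i}|G|$.
Apply Lemma~\ref{lem:two}(i) in the half-plane $\Re z>2^id_1$, with interval
$I_i$ and compact set $I_{i+1}$. By scaling, the exponent $\theta\in(0,1)$ does
not depend on $i$. Together with~\eqref{eq:Gupper} this gives
\[
  \ell_{i+1}\le\theta\ell_i+C_0\nu e^{-2^id_1/5}.
\]
Dividing by $\theta^{i+1}$ and summing, we find
\[
  \theta^{-i}\ell_i\le\ell_0+C_0\nu\sum_{q\ge0}\theta^{-q-1}e^{-2^qd_1/5}
  \le\ell_0+C\nu.
\]
Choose $i$ such that $d_*\in I_i$. Then $\theta^{-i}\le(\log\nu)^C$ and
$\ell_i\ge-64\log\nu$, whence $\ell_0\ge-C\nu$. At a point $d\in I_0$ where
$|G|$ is maximal,
\[
  |\delta(d)|=40\nu^3|f_\nu|\,\overline W(d)\,e^{\ell_0}\ge e^{-C\nu},
\]
because $d\le4d_1$ and $R=10\nu$.
\end{proof}

\subsection{The number of products}
Combining these estimates gives our main result.

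\begin{theorem}\label{th:lower}
Under Assumption~\ref{as:model}, for all sufficiently small $\eps$, every
separable expansion $V$ with $\sup_\calX|O-V|\le\eps$ has size
\[
  K\ge\exp(c\Lambda\log\Lambda)\quad\text{in case {\rm (E)}},\qquad
  K\ge\exp(c\Lambda^2)\quad\text{in case {\rm (P)}}.
\]
It is enough that the root mean square error is at most $\eps$ on a certain
finite list of environments, which depends on $\eps$ but not on $V$.
\end{theorem}

\begin{proof}
Let $C$ be the constant from Proposition~\ref{prop:power} or~\ref{prop:exp}. By
Lemma~\ref{lem:taylor} there is a regular $\nu$ with
$\Lambda/(2C)-2\le\nu\le\Lambda/(2C)$. We obtain $d\ge r_0$ with
$|\delta(d)|\ge\eps^{1/2}$, and use the list of all $dX(u,s)$. By
Proposition~\ref{prop:rank} and Lemma~\ref{lem:bessel},
\[
  \eps^{1/2}\le\eps+\big(KJ^{-\nu/2}\big)^{1/2}
    \big({\textstyle\sup_\calX}|O|+\eps\big).
\]
Hence $K\ge c\,\eps J^{\nu/2}$. Insert $J=5\nu$ or $J=2^\nu$.
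\end{proof}

\section{Attainable Cost}\label{sec:upper}
We now show that Theorem~\ref{th:lower} is sharp up to the constants in the
exponents. We use $\phi_{nlm}=P_nY_l^m$, where $P_n$ is $(\rcut-r)_+^2$ times a
polynomial of degree $n$. This is the radial basis of~\cite[\S~5]{ACE} with the
identity as distance transform. The first step of the proof is the polynomial
approximation of $f$ used in~\cite{TCO}.

\begin{theorem}\label{th:upper}
Under Assumption~\ref{as:model}, for all sufficiently small $\eps$, there is an
${\rm O}(3)$-invariant expansion $V$ in products of the $A_{\phi_{nlm}}$, of
order at most $C\Lambda$, with $\sup_\calX|O-V|\le\eps$. In case {\rm (E)} it
has
\[
  \rcut\le C\Lambda,\qquad n,l\le C\Lambda^2,\qquad
  K\le\exp(C\Lambda\log\Lambda).
\]
In case {\rm (P)} it has $\rcut,n,l\le e^{C\Lambda}$ and $K\le\exp(C\Lambda^2)$.
\end{theorem}

\begin{proof}
Write $H=H(X\cup\{0\})$. Since $f$ is analytic near $[-\sigma,\sigma]$, a
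truncated Chebyshev series $\tilde f(z)=\sum_{k\le D}\tilde f_kz^k$ with $D\le
C\Lambda$ approximates it there to within $\eps/2$; see
Lemma~\ref{lem:bernstein}. The Chebyshev coefficients are bounded, so
$\sum_k|\tilde f_k|\le C^D$. For small $\tau>0$ we construct a matrix $\tilde H$
with
\begin{equation}\label{eq:moments}
  \big|[H^k]_{00}-[\tilde H^k]_{00}\big|\le C^D\tau,\qquad k\le D,
\end{equation}
where $C$ does not depend on $\tau$ or $X$. Then $V(X):=[\tilde f(\tilde
H)]_{00}$ has error at most $\eps$ if $\tau=e^{-C'\Lambda}$ with a sufficiently
large constant $C'$.

{\it Cutoff.} Let $\ell:=\lceil\log_4(1/\tau)\rceil$,
$\zeta(x):=(1-(|x|/\rcut)^{2\ell})_+$ and $H'_{xy}:=\zeta(x)H_{xy}\zeta(y)$.
Passing from $H$ to $H'$ multiplies the weight of a closed walk with $k$ steps
by a number in $[0,1]$. This number is at least $1-2k\tau$ if the walk stays in
the ball of radius $\rcut/2$, so such walks change $[H^k]_{00}$ by at most
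$2k\tau\sigma^k$. Every other closed walk has Euclidean length at least $\rcut$.
In case (E), these walks have total absolute weight at most
$C^ke^{-\gamma\rcut/2}$. In case (P), each contains a step of length at least
$\rcut/D$, and their total absolute weight is at most
$Ck\sigma^{k-1}(\rcut/D)^{3-p}$ once $\rcut\ge Dr_0$. Thus $H'$
satisfies~\eqref{eq:moments} with $\rcut\le C\Lambda$ in case (E), and with
$\rcut\le e^{C\Lambda}$ in case (P).

{\it Degree.} The function $z\mapsto h(\sqrt z)/z$ is analytic and bounded for
$\Re z>r_0^2/2$. This half-plane contains the Bernstein ellipse of the interval
$[r_0^2,4\rcut^2]$ with parameter $1+c/\rcut$. We apply
Lemma~\ref{lem:bernstein} and multiply the result by $z$. This gives a
polynomial $\tilde h$ of degree $Q\le C\rcut\log(\rcut/\tau)$ with
\[
  \tilde h(0)=0,\qquad
  |\tilde h(r^2)-h(r)|\le\tau\rcut^{-3}\quad\text{for }r_0\le r\le2\rcut.
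\]
Set $\tilde H_{xy}:=\zeta(x)\tilde h(|x-y|^2)\zeta(y)$ for all $x,y$, including
$x=y$. At most $C\rcut^3$ atoms lie within the cutoff, so $\tilde H-H'$ has
absolute row sums at most $C\tau$. This proves~\eqref{eq:moments}. Since $\tilde
H$ depends only on distances, $V$ is ${\rm O}(3)$-invariant.

{\it Size.} Write $\tilde h(|x-y|^2)=\mathsf p(x)^T\mathsf q(y)$, where $\mathsf
p$ lists the monomials of degree at most $2Q$, and $\mathsf q$ is a vector of
polynomials of degree at most $2Q$. Then
\begin{equation}\label{eq:nested}
  V(X)=\tilde f_0+\sum_{k=1}^D\tilde f_k\,\mathsf p(0)^T\mathsf M^{k-1}\mathsf q(0),
  \qquad
  \mathsf M:=\sum_{y\in X\cup\{0\}}\zeta(y)^2\,\mathsf q(y)\mathsf p(y)^T.
\end{equation}
A polynomial of degree at most $4Q$ is a linear combination of functions
$r^jY_l^m$ with $j,l\le4Q$. Also, $\zeta^2$ is $(\rcut-r)_+^2$ times a
polynomial in $r$ of degree less than $4\ell$. The entries of $\mathsf M$ are
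therefore affine functions of the $A_{\phi_{nlm}}(X)$ with $n,l\le4(Q+\ell)$. So
$V$ is a polynomial of degree less than $D$ in at most $C(Q+\ell)^3$ density
projections, and has at most $(C(Q+\ell)^3)^D$ monomials. Finally, $Q+\ell\le
C\Lambda^2$ in case (E), and $Q+\ell\le e^{C\Lambda}$ in case (P).
\end{proof}

\begin{remark}
Theorems~\ref{th:lower} and~\ref{th:upper} prove~\eqref{eq:main}. Equivalently,
the least uniform error with $K$ products is $\exp(-\Theta(\log K/\log\log K))$
in case (E), and $\exp(-\Theta(\sqrt{\log K}))$ in case (P). There is no
conflict with the super-algebraic rate of~\cite{BDOT}, which concerns a fixed
domain.
\end{remark}

\section{Total Energies}\label{sec:total}
A site potential fitted to total energies need not be close to $O$, because the
decomposition of $E$ into site energies is not unique~\cite[\S~8.3]{ACE}. We now
require only that
\begin{equation}\label{eq:total}
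  |E(Z)-E_V(Z)|\le\eps\,\#Z\quad\text{for all separated }Z,
  \qquad E_V(Z):=\sum_{z\in Z}V(X_z).
\end{equation}
The environments of \S~\ref{sec:twist} factorise about one centre only, so we
use a different argument. For a function $U$ of finite sets, define its cluster
term
\[
  \Delta U(Z):=\sum_{S\subset Z}(-1)^{\#(Z\setminus S)}U(S).
\]
Exchanging the sums gives $\Delta E_V(Z)=\sum_{z\in Z}\Delta V(X_z)$. The idea
is that a sparse expansion cannot have a large cluster term at one distant
arrangement without having large terms at many others. In a dense environment
these add up and make $V$ large.

\begin{lemma}\label{lem:cluster}
Let $V$ be a separable expansion of size $K$ and order $\calN$ with
$\sup_\calX|V|\le M$. Let $X=X'\cup\{y_1,\dots,y_q\}$ have at most $\nu$ points,
where $X'$ lies on the polar axis. For $v\in\Z_J$, let $y_{j,v}$ be the image of
$y_j$ under rotation by $2\pi v/J$ about this axis. Suppose that the $y_{j,v}$
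are distinct and, together with $X'$, form an environment. Then
\[
  |\Delta V(X)|^2\le4^\nu M^2K\big(16(2\nu+1)\big)^{\calN}J^{-q}.
\]
\end{lemma}

\begin{proof}
Fix $S\subset X'$. For $v\in\Z_J^q$ put
\[
  \Phi(v):=\sum_{T\subset\{1,\dots,q\}}(-1)^{q-\#T}\,
    V\big(S\cup\{y_{j,v_j}\,|\,j\in T\}\big).
\]
For every $T$, a density projection with azimuthal index $m$ is a linear
combination of the $2q+1$ characters $1$ and $e^{\pm2\pi imv_j/J}$. Hence $\Phi$
has at most $K(2\nu+1)^\calN$ non-zero Fourier coefficients. By the
Cauchy--Schwarz inequality and Parseval's identity,
\[
  |\Phi(0)|^2\le K(2\nu+1)^\calN J^{-q}\sum_v|\Phi(v)|^2.
\]
Now consider $V(S\cup\{y_{j,v}\,|\,s_{j,v}=1\})$ as a function of $qJ$
occupation numbers $s_{j,v}\in\{0,1\}$. It is a multilinear polynomial of degree
at most $\calN$, bounded by $M$. By M\"obius inversion, $\Phi(v)$ is its
coefficient of $\prod_js_{j,v_j}$. Lemma~\ref{lem:cube} gives
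$\sum_v|\Phi(v)|^2\le16^\calN M^2$. Finally, $\Delta V(X)$ is a signed sum of
the values $\Phi(0)$ over the at most $2^\nu$ sets $S$.
\end{proof}

\begin{theorem}\label{th:total}
Let Assumption~\ref{as:model} hold with {\rm (P)}, and let $\eps$ be
sufficiently small. If a separable expansion $V$ of size $K$ and order $\calN$
satisfies~\eqref{eq:total} and $\sup_\calX|V|\le M$, then
\[
  K\,M^2\,\Lambda^{2\calN}\ge\exp(c\Lambda^2).
\]
\end{theorem}

\begin{proof}
Let $\nu\ge5$ be regular and $J=2^\nu$. Consider two parallel chains,
\[
  Z:=\big\{(0,0,j)\,\big|\,1\le j\le\lfloor\nu/2\rfloor\big\}
  \cup\big\{(J,0,j)\,\big|\,1\le j\le\lceil\nu/2\rceil\big\}.
\]
Let $C_1$, $t_0$ and $t=d^{-p}$ be as in the proof of
Proposition~\ref{prop:power}. For $0<t<t_0$, inclusion--exclusion gives $\Delta
E(dZ)=\sum_{k\ge\nu}f_kW'_kt^k$. Here $W'_k$ is the sum of
$\prod_i|y_i-y_{i-1}|^{-p}$ over the closed walks in $Z$ that have $k$ steps,
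start anywhere and visit every point. Since $W'_k\le\nu C_1^k$, the series is
bounded by $\nu2^{1-\nu}\le1$ for $|t|<t_0$. The walk up one chain and down the
other gives $W'_\nu\ge(J+1)^{-2p}$. By Lemma~\ref{lem:two}(ii), there is $d\ge
r_0$ with $|\Delta E(dZ)|\ge e^{-C\nu}$.

Choose a regular $\nu$ with $c\Lambda\le\nu\le\Lambda$, small enough that
$e^{-C\nu}\ge\eps^{1/2}\ge2\nu2^\nu\eps$. Applying~\eqref{eq:total} to the
subsets of $dZ$ yields $|\Delta E_V(dZ)|\ge\eps^{1/2}/2$.

Seen from any atom of $dZ$, the rest of its own chain lies on the polar axis.
The $q\ge\lfloor\nu/2\rfloor$ atoms of the other chain have distance $dJ$ from
the axis, and their heights differ by at least $d$. Adjacent rotated copies of
one such atom have distance $2dJ\sin(\pi/J)\ge4d$. So Lemma~\ref{lem:cluster}
applies at each of the $\nu$ centres, and
\[
  \eps/4\le\nu^24^\nu M^2K\big(16(2\nu+1)\big)^\calN\,
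    2^{-\nu\lfloor\nu/2\rfloor}.
\]
The result follows, since $16(2\nu+1)\le\Lambda^2$ for small $\eps$.
\end{proof}

If $M$ is bounded and $\calN=o(\Lambda^2/\log\Lambda)$, we conclude that
$K\ge\exp(c\Lambda^2)$. The expansion of Theorem~\ref{th:upper}
satisfies~\eqref{eq:total} with $M\le C$, $\calN\le C\Lambda$ and
$K\le\exp(C\Lambda^2)$, so this estimate is also sharp up to the constant.
Within this class, the multi-scale radial bases suggested
in~\cite[\S~5.2]{ACE} cannot give algebraic convergence to the energy of
model~(P).

\section{Variations and Remarks}

\subsection{Finite-range hopping}\label{sec:finite}
In the environments of \S~\ref{sec:twist}, the centre lies in a void and
interacts with the arch through the tail of $h$. If $h$ has no tail, we can
connect the two by a line of atoms. This costs a factor of two per order.

\begin{proposition}
Let $f$ be the band energy or the grand potential. Let $h$ be real and
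continuous on $[r_0,\infty)$, non-zero on $[r_0,r_1)$ and zero on
$[r_1,\infty)$, where $r_1>r_0$. For sufficiently small $\eps$, a separable
expansion with $\sup_\calX|O-V|\le\eps$ satisfies
\[
  2^\calN K\ge\exp(c\Lambda\log\Lambda).
\]
\end{proposition}

\begin{proof}
Here $f_k$ denotes the Taylor coefficients of $f$ itself. Let $\nu$ be large and
even, so that the arch is $x_{-L},\dots,x_L$. Since $\max\{|\cos
x|,|\cos2x|\}\ge1/2$, formula~\eqref{eq:fermi} provides $q\in\{12\nu,24\nu\}$
with $|f_{2q}|\ge e^{-C\nu}$. Take $J:=(q-\nu+2)/2\ge5\nu$, so that $q=R+\nu-2$.

To every $X(u,s)$ add the points $jx_{-L}/R$, $1\le j<R$. The outermost of them
has distance $1$ from $x_{-L}$. Its squared distance from any other $y\in\calS$
is at least $1+(1-1/R)|y-x_{-L}|^2>(6/5)^2$, because $|y|\ge R$. The other added
points have distance at least $2$ from $\calS$. After dilation by $d$, where
$\max\{r_0,5r_1/6\}<d<r_1$, only pairs originally at distance $1$ interact. They
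have the common hopping $t=h(d)$, and $|t|$ takes all sufficiently small
positive values as $d$ varies.

By Lemma~\ref{lem:geometry}, the component of the centre is a path. It consists
of the centre, the added points and the initial run of occupied sites of the
arch. Let $o_k(t)$ be the value of the observable at the end of a path with $k$
edges. Writing $O$ as a telescoping sum over the length of the run and
using~\eqref{eq:walsh}, we get
\[
  \bbE_{u,s}[O\chi_u]=2^{1-\nu}\big(o_q(t)-o_{q-1}(t)\big).
\]
The difference is even in $t$. It is analytic and bounded in $|t|<\varrho/4$,
uniformly in $q$, and its leading term is $f_{2q}t^{2q}$. By
Lemma~\ref{lem:two}(ii), applied to a constant multiple of it on a sufficiently
small disc, its modulus is at least $e^{-C\nu}$ for some admissible $d$.

The added points contribute a constant to~\eqref{eq:factor}. Each density
projection therefore has rank at most two, and $V$ has rank at most $2^\calN K$.
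We conclude as in Theorem~\ref{th:lower}.
\end{proof}

\subsection{Other forms of the same polynomial}
Theorem~\ref{th:lower} is a statement about the form~\eqref{eq:V}, not about the
information in the density projections. In case (E), the matrix $\mathsf M$
in~\eqref{eq:nested} has dimension $O(\Lambda^6)$. Repeated matrix-vector
multiplication therefore evaluates the expansion of Theorem~\ref{th:upper} from
its density projections in $\Lambda^{O(1)}$ arithmetic operations. Matrix
products of density features have been proposed as a basis for practical models
in~\cite{MUM,Bigi}.

Nor does the bound hold for arbitrary sums of products. By the depth reduction
of Gupta, Kamath, Kayal and Saptharishi~\cite{GKKS}, an entry of a product of
$k$ matrices of size $w\times w$ is a sum of $(kw)^{O(\sqrt k)}$ products of
affine functions of the matrix entries. Applied to~\eqref{eq:nested} in case
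(E), this expresses $V$ through $\exp(O(\sqrt\Lambda\log\Lambda))=\eps^{-o(1)}$
products of factors $c+A_\phi$, with $\phi$ no longer separable. Sparse products
of high order can thus give super-algebraic convergence, once each factor may
mix different one-particle functions and a constant.

\section{Conclusions and Outlook}
For the site observables of two tight-binding models, we have determined the
optimal number of products in a linear ACE, up to a constant in the exponent. An
ordinary polynomial radial basis already attains it, and no choice of radial
functions, order or sparsity pattern leads to an algebraic rate. Improving the
rate for these targets requires changing the way in which the density
projections are combined.

Several questions remain open. We have not identified the constants
in~\eqref{eq:main}. For total energies our argument needs power-law hopping and
restrictions on the order and magnitude of the site potential, and we do not
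know whether the first bound in~\eqref{eq:main} holds for total energies in case
(E). It would also be useful to know the optimal cost, at unrestricted order,
when only environments without large voids are admitted.

\appendix
\section{Analytic Functions and Polynomials}
We collect the standard estimates used above.

\begin{lemma}\label{lem:two}
{\rm (i)} Let $\Omega\subset\bbC$ be an open disc or half-plane, $I\subset\Omega$
a compact real interval of positive length, and $\Omega'\subset\Omega$ compact.
There is $\theta\in(0,1)$, depending only on these sets, such that every
analytic $G$ with $|G|\le M$ on $\Omega$ satisfies
\[
  \max_{\Omega'}|G|\le M^{1-\theta}\big(\max_I|G|\big)^\theta.
\]

{\rm (ii)} There is an absolute constant $\theta_0>0$ with the following
property. If $G(t)=\sum_kG_kt^k$ is bounded by $1$ for $|t|<t_0$, then
\[
  \max_{t_0/4\le t\le t_0/2}|G(t)|\ge\big(|G_k|(t_0/2)^k\big)^{1/\theta_0}
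  \qquad\text{for every }k.
\]
\end{lemma}

\begin{proof}
Part (i) is the two-constants theorem~\cite[\S~4.3]{Ransford} in
$\Omega\setminus I$. The harmonic measure of $I$, extended by $1$ on $I$, has a
positive minimum on $\Omega'$. For (ii), scale to $t_0=1$, take for $\Omega'$
the circle $|t|=1/2$, and use Cauchy's estimate.
\end{proof}

\begin{lemma}[{Bernstein; see~\cite[Thm.~8.2]{Trefethen}}]\label{lem:bernstein}
Suppose that $G$ is analytic and bounded by $M$ inside the Bernstein ellipse
with parameter $\rho>1$ of a compact interval. Then its Chebyshev series,
truncated at degree $k$, has error at most $2M\rho^{-k}/(\rho-1)$ on the
interval.
\end{lemma}

The last estimate combines the biased Fourier expansion~\cite[\S~8.4]{OD} with
polynomial extrapolation.

\begin{lemma}\label{lem:cube}
Let $\Psi(s)=\sum_I\Psi_I\prod_{i\in I}s_i$ have degree at most $\calN$, and let
$|\Psi(s)|\le M$ whenever all $s_i\in\{0,1\}$. Then
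$\sum_{\#I=q}|\Psi_I|^2\le16^\calN M^2$ for every $q$.
\end{lemma}

\begin{proof}
We may assume $q\le\calN$. Let the $s_i\in\{0,1\}$ be independent with mean $t$.
The terms of the Taylor expansion of $\Psi$ about $(t,\dots,t)$ are then
orthogonal, so that
\[
  (t(1-t))^q\sum_{\#I=q}|\partial_I\Psi(t,\dots,t)|^2\le M^2.
\]
The vector $(\partial_I\Psi(t,\dots,t))_{\#I=q}$ is thus a polynomial in $t$ of
degree at most $\calN-q$, with Euclidean norm at most $4^qM$ on $[1/4,3/4]$. By
the Bernstein--Walsh inequality~\cite[\S~5.5]{Ransford}, a polynomial of degree
$k$ bounded by $1$ on this interval has modulus at most $(2+\sqrt3)^k\le4^k$ at
$t=0$. Applying this to inner products with unit vectors bounds the norm of
$(\Psi_I)_{\#I=q}$ by $4^\calN M$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDOT} M.~Bachmayr, G.~Dusson, C.~Ortner and J.~Thomas.
Polynomial approximation of symmetric functions.
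{\em Math. Comp.}, 93, 2024. arXiv:2109.14771.

\bibitem{Bigi} F.~Bigi, M.~Domina, M.~L.~Ach, S.~N.~Pozdnyakov, P.~Pegolo,
J.~W.~Abbott, K.~K.~Huguenin-Dumittan and M.~Ceriotti.
Overcoming the limitations of body-ordered potentials for atomistic machine
learning. arXiv:2610.10830, 2026.

\bibitem{CO} H.~Chen and C.~Ortner.
QM/MM methods for crystalline defects. Part 1: Locality of the tight binding
model. {\em Multiscale Model. Simul.}, 14, 2016.

\bibitem{CSS} N.~Cohen, O.~Sharir and A.~Shashua.
On the expressive power of deep learning: a tensor analysis.
In {\em Proc. 29th Conference on Learning Theory}, 2016.

\bibitem{CL} F.~Cyrot-Lackmann.
On the electronic structure of liquid transitional metals.
{\em Adv. Phys.}, 16, 1967.

\bibitem{Darby} J.~P.~Darby, D.~P.~Kov\'acs, I.~Batatia, M.~A.~Caro,
G.~L.~W.~Hart, C.~Ortner and G.~Cs\'anyi.
Tensor-reduced atomic density representations.
{\em Phys. Rev. Lett.}, 131:028001, 2023.

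\bibitem{Drautz} R.~Drautz.
Atomic cluster expansion for accurate and transferable interatomic potentials.
{\em Phys. Rev. B}, 99:014104, 2019.

\bibitem{ACE} G.~Dusson, M.~Bachmayr, G.~Cs\'anyi, R.~Drautz, S.~Etter,
C.~van der Oord and C.~Ortner.
Atomic cluster expansion: completeness, efficiency and stability.
{\em J. Comput. Phys.}, 454:110946, 2022. arXiv:1911.03550.

\bibitem{Gos} A.~Goscinski, F.~Musil, S.~Pozdnyakov, J.~Nigam and M.~Ceriotti.
Optimal radial basis for density-based atomic representations.
{\em J. Chem. Phys.}, 155:104106, 2021.

\bibitem{GKKS} A.~Gupta, P.~Kamath, N.~Kayal and R.~Saptharishi.
Arithmetic circuits: a chasm at depth 3.
{\em SIAM J. Comput.}, 45, 2016.

\bibitem{KO} I.~Kaliuzhnyi and C.~Ortner.
Optimal evaluation of symmetry-adapted $n$-correlations via recursive
contraction of sparse symmetric tensors. arXiv:2202.04140, 2022.

\bibitem{MUM} H.~Maennel, O.~T.~Unke and K.-R.~M\"uller.
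Complete and efficient covariants for 3D point configurations with application
to learning molecular quantum properties. arXiv:2409.02730, 2024.

\bibitem{Nisan} N.~Nisan.
Lower bounds for non-commutative computation.
In {\em Proc. 23rd ACM Symposium on Theory of Computing}, 1991.

\bibitem{OD} R.~O'Donnell.
{\em Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Pinkus} A.~Pinkus.
{\em $n$-Widths in Approximation Theory}. Springer, 1985.

\bibitem{Poz} S.~N.~Pozdnyakov, M.~J.~Willatt, A.~P.~Bart\'ok, C.~Ortner,
G.~Cs\'anyi and M.~Ceriotti.
Incompleteness of atomic structure representations.
{\em Phys. Rev. Lett.}, 125:166001, 2020. arXiv:2001.11696.

\bibitem{Ransford} T.~Ransford.
{\em Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{Shapeev} A.~V.~Shapeev.
Moment tensor potentials: a class of systematically improvable interatomic
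potentials. {\em Multiscale Model. Simul.}, 14, 2016.

\bibitem{TCO} J.~Thomas, H.~Chen and C.~Ortner.
Body-ordered approximations of atomic properties.
{\em Arch. Ration. Mech. Anal.}, 246, 2022. arXiv:2106.12572.

\bibitem{Trefethen} L.~N.~Trefethen.
{\em Approximation Theory and Approximation Practice}. SIAM, 2013.

\end{thebibliography}

\end{document}
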